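# Solving Stochastic Constraints by Eliminating Randomized Quantifiers at Polylogarithmic Cost in the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial constraints over the reals can be solved under any pattern of quantifiers, because quantifiers can be eliminated. The randomized quantifier of Stochastic Satisfiability Modulo Theories (SSMT) has no exact elimination, and the general methods for approximating it cost at least a power of the inverse error. We show that it can be eliminated with error $2^{-p}$, uniformly over the whole parameter space, at a cost of the same form as that of an ordinary quantifier. For an SSMT formula of length $\ell$ with $N$ variables and $k$ quantifier blocks, we compute a quantifier-free approximation of its value function in deterministic time $(\ell p)^{N^{O(k)}}$. No smoothness, convexity or compactness is assumed. In particular, the maximum satisfaction probability of a stochastic constraint can be certified from both sides in singly exponential time. When the noise dimension is fixed, the constraint translates in polynomial time into an ordinary SMT formula, however many parameters it has. The proof expresses parametric integrals through medians of rational functions, whose degrees are controlled by the Hodge metric.

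## 1 Introduction

Quantifier elimination underlies constraint solving over the reals. Its cost is singly exponential in the number of variables and doubly exponential only in the number of quantifier blocks [3,4]. Stochastic constraints fall outside this theory. For example, if $y_1,y_2$ are uniform on $[0,1]$ and $0<x<1$, then $y_1y_2\le x$ has probability $x-x\ln x$, which is not semialgebraic.

Li, Wu, Xia, Yang and Zhan [1] study the maximization of $V_\varphi(x)=\mathbb P_y(\varphi(x,y))$ for a polynomial formula $\varphi$. They find candidates by stochastic gradient descent and certify lower bounds with boxes. Their analysis assumes a Lipschitz gradient near an optimum and depends on the unknown probability of starting there. The method gives no upper bound on the maximum and treats one alternation of quantifiers. Boxes are also costly at high accuracy: $M$ boxes inside the triangle $y_1,y_2\ge0$, $y_1+y_2\le1$ miss an area of at least $1/(2M+2)$.

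We give an approximate quantifier elimination for continuous SSMT with arbitrary alternation. Let $\ell$ be the input length, $N$ the number of variables and $2^{-p}$ the error.

- **Elimination.** A randomized block can be replaced by a piecewise rational function of the parameters, of degree singly exponential in $N$ and polynomial in $p$ (Theorem 2, stated for uniform noise). The error bound holds at every parameter value, including discontinuities.
- **Alternation.** All $k$ blocks of an SSMT formula can be eliminated in time $(\ell p)^{N^{O(k)}}$ (Theorem 4). This solves the problem of [1] with two-sided bounds (Corollary 1). For uniform noise, it also gives the satisfaction and violation probabilities with small relative error (Theorem 5).
- **Translation to SMT.** A constraint with $m$ random variables can be replaced by an existential formula of length $(\ell p)^{O(m)}$, for any number of parameters (Theorem 3).

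**Related Work.** Gao and Fränzle [2] introduced SSMT over continuous domains, with an interval-based procedure. As noted in [1], it has no convergence or complexity analysis. The closest elimination results are those of Koiran [5] and Karpinski and Macintyre [6]. They define approximate volumes by first-order formulas using sampling, so their formulas grow like a power of $2^p$. Moment relaxations for chance constraints [7,8] converge asymptotically.

Parametric volumes have an exact log-analytic description [9], which comes without complexity bounds. Complex cellular decompositions [10] give analytic parametrizations of polynomial complexity in fixed dimension, but their cylindrical construction gives no singly exponential bound.

Lairez, Mezzarobba and Safey El Din [11] compute the volume of one fixed set in time nearly linear in $p$; see also [12]. Their bit complexity bound is not uniform in the set, and the output is a number, to which no further quantifier can be applied. We take from them the use of Picard–Fuchs equations for volumes. Deformation from a Fermat hypersurface was used by Sertöz [13] for periods and by Lauder [14] for point counting. We add a bound on error growth that is uniform in the coefficients, and a median over paths that removes the need to locate singularities. Together these turn numerical continuation into a formula in the parameters.

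**Paper Organization.** Section 2 fixes the setting. Section 3 treats rational integrands, and Section 4 gives the elimination procedure. Section 5 analyzes it, Section 6 gives two applications, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

**Basic Notations.** For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Matrices carry the operator norm induced by the $\ell^1$ norm. All implied constants are absolute, apart from their dependence on the polynomial in Assumption 1.

Formulas have rational coefficients in binary and exponents in unary. Thus the length $\ell$ bounds the number $s$ of polynomials, their degree $d$ and the number $N$ of variables. We assume $N\ge2$.

A *description* of $f:\mathbb R^n\to[0,1]$ is a quantifier-free formula $\psi(x,u)$ equivalent to $u<f(x)$. A *piecewise rational function* is a list of integer test polynomials together with, for each realized sign vector, a quotient of integer polynomials whose denominator does not vanish there.

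An *$S$-program* is a division-free straight-line program with at most $S$ instructions, rational constants of at most $S$ bits, and formal degree at most $S$. Here inputs and constants have formal degree one, sums take the maximum, and products add degrees.

We use three standard results.

- **(R1)** The sign vectors realized by $s$ polynomials of degree at most $d$ in $j\ge1$ variables, and an algebraic sample point for each, can be computed with $(2sd)^{O(j)}$ arithmetic operations and comparisons. For $\tau$-bit integer coefficients the bit cost is $\tau^{O(1)}(2sd)^{O(j)}$ [3, Ch. 13].
- **(R2)** The quantifiers of a prenex first-order formula of length $S$, with $N$ variables and $k$ blocks, can be eliminated in time $S^{N^{O(k)}}$ [3, Ch. 14], [4].
- **(R3)** The input-output relation of $T$ steps of a fixed Blum–Shub–Smale machine with rational constants is defined by an existential formula, constructible in time polynomial in $T$ and the number of inputs [22].

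**Problem Formulation.** An SSMT formula with free variables $x\in\mathbb R^n$ is
$$\Phi(x)=Q_1v_1\cdots Q_kv_k:\ \varphi(x,v_1,\dots,v_k),$$
where $\varphi$ is a Boolean combination of polynomial inequalities. Each block is existential, universal or randomized. An existential or universal block ranges over a nonempty set $\mathcal D_i$ given by a quantifier-free formula. A randomized block consists of independent variables with given densities.

Put $V_k=\mathbf 1_\varphi$. Obtain $V_{i-1}$ from $V_i$ by taking the supremum, infimum or expectation over $v_i$, according to the type of the block. The *value function* is $V_\Phi=V_0$. The proof of Theorem 4 shows that all $V_i$ are Borel.

The **Maximum Satisfaction Problem** of [1] asks for $V^*=\sup_{x\in\mathcal D}V_\varphi(x)$ and a nearly optimal $x$.

**Assumption 1.** For each density $f$ and each $q\ge1$, one can compute in time polynomial in $\ell q$ a rational interval $[a,b]$ and $g\in\mathbb Q[y]$ with $\|f-g\mathbf 1_{[a,b]}\|_{L^1}\le2^{-q}$.

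*Remark 1.* This holds for uniform, normal and exponential distributions with rational parameters. For the last two, truncate at $O(q)$ standard deviations and use a Taylor polynomial of degree $O(q^2)$.

## 3 Integrating Rational Functions via Medians

We begin with a special case:

$$\text{To approximate }\ \mathbb E_z[A(z)/F(z)]\ \text{ by one formula in the coefficients of }A\text{ and }F.$$

Here $z$ is uniform on the unit sphere of $\mathbb R^\nu$, and $A,F$ are real forms of degrees $D-\nu$ and $D$. The integers $D\ge\nu\ge4$ are even. Put $K=D^\nu$ and $J=2K^2+1$. Inside a median, a quotient with denominator zero is read as $0$.

**Theorem 1 (Median Formula).** Given $\nu,D,q$, one can construct in time $(Kq)^{O(1)}$ a family of $(Kq)^{O(1)}$-programs $a_j,b_j$, $1\le j\le J$, in the coefficients of $A$ and $F$, with the following property. If $\|A\|,\|F\|\le1$ and $F\ge2^{-q}$ on the sphere, then
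$$\Big|\operatorname{median}_j\frac{a_j}{b_j}-\mathbb E_z\frac{A(z)}{F(z)}\Big|\le2^{-q}.$$

The proof is in Appendix A. It uses the pencil
$$F_t=G+tF,\qquad G=\tfrac1D\textstyle\sum_i z_i^D .$$
A vector of sphere integrals associated with $F_t$ satisfies a linear system $u'=C(t)u$. It is explicit at $t=0$ and gives the desired integral for large $t$. The poles of $C$ lie in a set $\Sigma$ of at most $K^2$ points, which move with $F$.

We continue $u$ along the $J$ fixed rays through $\zeta_j=1+\mathrm ij/J$. Call $j$ *good* if the sector $|\arg t-\arg\zeta_j|<1/(4J)$ misses $\Sigma$. These sectors are disjoint, so for every $F$ most indices are good. The main estimate concerns good rays. Put $\kappa=1/(32JD)$.

**Lemma 1 (Uniform Growth Bound).** Let $\|F\|\le1$ and let $t_0$ lie on a good ray. The solution of $T'=CT$, $T(t_0)=I$, is holomorphic on the disc $|t-t_0|\le\kappa(1+|t_0|)$, and there
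$$\|T(t)\|\le(2+|t_0|)^{K^{O(1)}}.$$

Grönwall's inequality with the direct bound on $C$ would lose a further exponential.

## 4 Eliminating Randomized Quantifiers

We now turn to general constraints:

$$\text{To replace }V_\varphi\text{ by a semialgebraic function of }x.$$

### 4.1 Expected Signs

Let $\mathcal T=\{y\in\mathbb R^m:y_i\ge0,\ \sum y_i\le1\}$. Call a polynomial *normalized* if the largest absolute value of its coefficients is $1$.

**Lemma 2.** Given $m,d,q\ge1$, one can construct in time $S=(d+m)^{O(m)}q^{O(1)}$ a rational number $w$ and $S$-programs $a_{ij},b_{ij}$ with the following property. For every normalized $P\in\mathbb R[y_1,\dots,y_m]$ of degree at most $d$, evaluating the programs at the coefficients of $P$ gives
$$\Big|w\sum_i\operatorname{median}_j\frac{a_{ij}}{b_{ij}}-\mathbb E_{y\in\mathcal T}\operatorname{sgn}P(y)\Big|\le2^{-q}.$$

### 4.2 One Randomized Block

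The indicator of $\varphi$ is a linear combination of signs of singly exponentially many polynomials. Together with Lemma 2, this gives two forms of elimination. The proofs are in Appendix B.

**Theorem 2 (Quantifier-Free Form).** Let $\varphi(x,y)$ have length $\ell$ and involve $s$ polynomials of degree at most $d$. Let $x\in\mathbb R^n$, let $y$ be uniform on $[0,1]^m$, and put $N=n+m$. One can compute a piecewise rational function $R$ of degree at most $S=(2sdN)^{O(N)}p^{O(1)}$, in time $\ell^{O(1)}S^{O(n+1)}$, such that
$$|R(x)-V_\varphi(x)|\le2^{-p}\qquad\text{for all }x\in\mathbb R^n .$$
For general densities satisfying Assumption 1, such an $R$ can be computed in time $(\ell p)^{O(N^2)}$.

**Theorem 3 (Existential Form).** Under Assumption 1, one can compute in time $(\ell p)^{O(m)}$ an existential formula over the reals that defines the graph of a function $R:\mathbb R^n\to\mathbb R$ with $|R-V_\varphi|\le2^{-p}$ everywhere. The exponent does not depend on $n$.

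### 4.3 The Elimination Algorithm

The error in Theorem 2 is uniform, so the output can be placed under another quantifier. Below, $h$ denotes all variables preceding the current block.

**Algorithm 1.** *Input:* $\Phi$ and $p$. *Output:* a description $\psi$.

1. Set $\psi\leftarrow(u<0)\vee(u<1\wedge\varphi)$.
2. For $i=k,\dots,1$, treat the block $Q_iv_i$ as follows.
   - *Existential:* apply (R2) to $\exists v_i\in\mathcal D_i:\psi(h,v_i,u)$, and call the result $\psi$.
   - *Universal:* do the same with $\exists u'>u\ \forall v_i\in\mathcal D_i:\psi(h,v_i,u')$.
   - *Randomized:* take $u$ uniform on $[0,1]$ and use Theorem 2 to approximate $\mathbb P_{v_i,u}(\psi)$ by $R(h)$ within $2^{-p}/k$. Set $\psi\leftarrow(u<0)\vee(u<1\wedge u<R(h))$.
3. Return $\psi$.

On a piece where $R=a/b$, the inequality $u<R$ is written as $ub^2<ab$.

## 5 Correctness and Complexity Analysis

**Uniform Error.** The main result follows by iterating the elimination step.

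**Theorem 4 (Quantifier Elimination for SSMT).** Under Assumption 1, Algorithm 1 runs in deterministic time $(\ell p)^{N^{O(k)}}$. It returns a description of a semialgebraic function $\widetilde V$ with
$$|\widetilde V(x)-V_\Phi(x)|\le2^{-p}\qquad\text{for all }x\in\mathbb R^n .$$

*Proof.* Initially $\psi$ describes $V_k$. Suppose it describes $f(h,v_i)$. The existential and universal steps produce descriptions of $\sup_{v_i}f$ and $\inf_{v_i}f$. In the randomized step, $\mathbb P_{v_i,u}(\psi)=\mathbb E_{v_i}f$, and the new formula describes $R$ clipped to $[0,1]$.

Supremum, infimum, expectation and clipping do not increase uniform distances. Each step therefore adds an error of at most $2^{-p}/k$. Since $p$ is arbitrary, the same induction shows that each $V_i$ is a uniform limit of semialgebraic functions. Hence it is Borel, and the next expectation is defined.

If the current formula has length at most $S\ge\ell p$, the next step takes time $S^{N^{O(1)}}$, by (R2) or Theorem 2. Iterating $k$ times gives the bound. ∎

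**Corollary 1 (Maximum Satisfaction).** Under Assumption 1, one can compute in time $(\ell p)^{N^{O(1)}}$ a real algebraic point $x^+\in\mathcal D$ and a rational $l$ with
$$l\le V_\varphi(x^+)\le V^*\le l+2^{-p}.$$

*Proof.* Compute $\widetilde V$ within $\varepsilon=2^{-p-2}$ of $V_\varphi$. Bisection using (R1) finds a rational $\lambda$ and $x^+\in\mathcal D$ with $\widetilde V(x^+)>\lambda$ and $\sup_{\mathcal D}\widetilde V\le\lambda+\varepsilon$. Take $l=\lambda-\varepsilon$. ∎

**Relative Error.** In safety problems the violation probability may be far below any tolerance chosen in advance. The dependence on $p$ in Theorem 4 is mild enough to handle this.

**Theorem 5 (Significant Digits).** Let $\Phi$ have no free variables and only uniform random variables. In time $(\ell p)^{N^{O(k)}}$ one can decide whether $V_\Phi=0$ and whether $V_\Phi=1$, and compute both $V_\Phi$ and $1-V_\Phi$ with relative error at most $2^{-p}$.

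**Necessary Growth.** Both exponentials in Theorem 4 are needed. Without randomized blocks, an approximation within $1/4$ is an ordinary quantifier elimination, which requires doubly exponential size in general [24]. A single randomized block already forces singly exponential size.

**Proposition 1.** For $d\ge2$ and $m\ge1$ there is a constraint with one parameter, $m$ uniform variables and $2m+1$ inequalities of degree at most $d$, with the following property. For some $p=O(m^2\log d)$, the degrees in any description of a $2^{-p}$-approximation of $V_\varphi$ sum to at least $d^m$.

Theorem 5 and Proposition 1 are proved in Appendix C.

## 6 Applications

### 6.1 Chance Constraints

With $\varepsilon=2^{-p}$, Theorem 4 gives computable semialgebraic sets
$$\{\widetilde V\ge\alpha+\varepsilon\}\ \subseteq\ \{V_\Phi\ge\alpha\}\ \subseteq\ \{\widetilde V\ge\alpha-\varepsilon\}.$$
The inner and outer sets differ only where $|V_\Phi-\alpha|\le2\varepsilon$. This includes chance constraints with recourse, where some decisions follow the observation of noise.

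### 6.2 Trajectory Planning

The planning problem of [1] has three random variables and any number of waypoints and obstacles. Given $\alpha$ and $p$, Theorem 3 with error $2^{-p-1}$ produces in polynomial time an existential sentence expressing $\exists x:R(x)\ge\alpha+2^{-p-1}$. Every model gives a plan with success probability at least $\alpha$. Unsatisfiability proves that no plan reaches $\alpha+2^{-p}$.

## 7 Conclusion

Up to an exponentially small uniform error, randomized quantifiers can be eliminated within the same form of complexity bound as ordinary real quantifiers. The results are theoretical: we have not implemented the algorithm, and its exponents are large. It does not decide exact equality with a threshold strictly between $0$ and $1$. That question contains the equality problem for volumes of bounded semialgebraic sets, and we leave it open.

## References

1. X. Li, H. Wu, B. Xia, T. Yang, N. Zhan. Solving stochastic constraints by oracle-based gradient descent and interval arithmetic. arXiv:2604.17275, 2026.
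2. Y. Gao, M. Fränzle. A solving procedure for stochastic satisfiability modulo theories with continuous domain. QEST 2015.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
4. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals I–III. J. Symbolic Comput. 13, 1992.
5. P. Koiran. Approximating the volume of definable sets. FOCS 1995.
6. M. Karpinski, A. Macintyre. Approximating the volume of general Pfaffian bodies. LNCS 1261, 1997.
7. A. Jasour, N. S. Aybat, C. Lagoa. Semidefinite programming for chance constrained optimization over semialgebraic sets. arXiv:1402.6382.
8. J.-B. Lasserre. Representation of chance-constraints with strong asymptotic guarantees. arXiv:1703.03749.
9. G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. Illinois J. Math. 44, 2000.
10. G. Binyamini, D. Novikov. Complex cellular structures. Ann. of Math. 190, 2019.
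11. P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. ISSAC 2019.
12. L. Ramesh, N. Weiss. Exact volumes of semi-algebraic convex bodies. arXiv:2602.04707, 2026.
13. E. C. Sertöz. Computing periods of hypersurfaces. Math. Comp. 88, 2019.
14. A. Lauder. Counting solutions to equations in many variables over finite fields. Found. Comput. Math. 4, 2004.
15. P. Griffiths. On the periods of certain rational integrals I, II. Ann. of Math. 90, 1969.
16. J. Carlson, P. Griffiths. Infinitesimal variations of Hodge structure and the global Torelli problem. Journées de géométrie algébrique d'Angers, 1980.
17. C. Voisin. *Hodge Theory and Complex Algebraic Geometry I, II*. Cambridge, 2002–2003.
18. C. Sabbah, C. Schnell. Degenerating complex variations of Hodge structure in dimension one. arXiv:2206.08166.
19. F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.
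20. M. Ben-Or, D. Kozen, J. Reif. The complexity of elementary algebra and geometry. J. Comput. Syst. Sci. 32, 1986.
21. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7, 1973.
22. L. Blum, M. Shub, S. Smale. On a theory of computation and complexity over the real numbers. Bull. AMS 21, 1989.
23. R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159, 1993.
24. J. Davenport, J. Heintz. Real quantifier elimination is doubly exponential. J. Symbolic Comput. 5, 1988.

## A Proofs in Section 3

In this appendix, $k$ denotes a pole order.

### A.1 Facts from Hodge Theory

Let $X=\{f=0\}\subset\mathbb P^{\nu-1}(\mathbb C)$ be smooth of degree $D$. Let $H$ be the primitive part of $H^{\nu-2}(X,\mathbb C)$, with the pairing $Q(a,b)=\int_Xa\wedge b$. Let $\mathcal H_k$ be the space of forms of degree $kD-\nu$. For $A\in\mathcal H_k$ put
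$$[A]_k=(k-1)!\,\frac{A\,\Omega}{f^k},\qquad \Omega=\sum_i(-1)^{i-1}z_i\,dz_1\wedge\cdots\widehat{dz_i}\cdots\wedge dz_\nu .$$
The class $\operatorname{Res}[A]_k\in H$ is, up to sign, $(2\pi\mathrm i)^{-1}$ times the integral of $[A]_k$ along the circle fibres of the boundary of a tubular neighbourhood of $X$.

**(H1)** [15; 17, II, Ch. 6] For $k\ge2$, the form $[g\,\partial_if]_k-[\partial_ig]_{k-1}$ is exact on the complement of $X$. The residues with $k\le\nu-1$ span $H$. The dimension of $H$ depends only on $\nu$ and $D$. It equals the total dimension of $\mathbb C[z]/(\partial_1f,\dots,\partial_\nu f)$ in the degrees $kD-\nu$. In a family, the Gauss–Manin derivative of a residue is the residue of the derivative.

**(H2)** [15,16] The pairing $Q(\operatorname{Res}[A]_k,\operatorname{Res}[A']_{k'})$ vanishes if $k+k'<\nu$. If $k+k'=\nu$, it equals $\pm(2\pi\mathrm i)^{\nu-2}D$ times the Grothendieck residue of $AA'$ with respect to $\partial_1f,\dots,\partial_\nu f$. For $f=G$, this residue is the coefficient of $\prod_iz_i^{D-2}$ in $AA'$.

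**(H3)** [17, I, Chs. 5–6] The Hodge norm $\|a\|_H$ of $a\in H$ is the least $L^2$ norm of a smooth closed representative, for the Fubini–Study metric. The Hodge star and conjugation give an antilinear isometry $b\mapsto b^\dagger$ of $H$ with $Q(a,b)=\langle a,b^\dagger\rangle_H$. In a smooth family, the spaces $H$ form a polarized variation of Hodge structure.

**(H4)** [18, §16] For a polarized variation of rank $r$ on the punctured unit disc, the Higgs field satisfies
$$\|\theta_{\partial/\partial t}\|\le\tfrac12\tbinom{r+1}3^{1/2}\big/\big(|t|\,\big|\log|t|\big|\big).$$
The flat connection is the sum of a metric connection and $\theta+\theta^*$.

Suppose the variation is defined on the disc of radius $\rho$ about $t$. Apply (H4) to a punctured disc of radius $\rho/2$ centred at distance $\rho/(2e)$ from $t$. Every nonzero flat section $v$ then satisfies, at $t$,
$$\big|d\log\|v\|_H\big|\le2\|\theta_{\partial/\partial t}\|\le3r^2/\rho. \tag{1}$$

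### A.2 The Differential System

Take $f=F_t$ with $\|F\|\le1$, and write $X_t$ for its zero set. We use Griffiths–Dwork reduction with Macaulay matrices.

Call a monomial *reduced* if all its exponents are at most $D-2$. All monomials in $\mathcal H_1$ are reduced, and none in $\mathcal H_\nu$ is. Let $r\le K$ be the number of reduced monomials in $\mathcal H_1,\dots,\mathcal H_{\nu-1}$.

Write each non-reduced monomial as $z^\beta=z^{\beta'}z_i^{D-1}$ with $i$ minimal. Define a linear map $E_k(t)$ on $\mathcal H_k$ that fixes the reduced monomials and sends
$$z^\beta\longmapsto z^{\beta'}\partial_iF_t=z^\beta+t\,z^{\beta'}\partial_iF .$$
Then $E_k=I+tU_k$ with $\|U_k\|\le D$. Put $\Delta(t)=\prod_{k=1}^\nu\det E_k(t)$, and let $\Sigma$ be its zero set. Since $\sum_k\dim\mathcal H_k\le\binom{\nu D}{\nu}\le K^2$,
$$\Delta(0)=1,\qquad\deg\Delta\le K^2,\qquad|\xi|\ge1/D\quad(\xi\in\Sigma). \tag{2}$$

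For $t\notin\Sigma$ put $\Lambda=(2+|t|)^{K^c}/|\Delta(t)|$, where $c$ is a sufficiently large absolute constant. Bounding determinants by products of column norms gives
$$|\Delta|\le(1+D|t|)^{K^2},\qquad\|E_\nu^{-1}\|\le K^2(1+D|t|)^{K^2}/|\Delta| .$$
Each $z_j^{\nu D-\nu}$ is a combination of the forms $z^{\beta'}\partial_iF_t$, with coefficients of total size at most $\|E_\nu^{-1}\|$. A complex unit vector has a coordinate of modulus at least $\nu^{-1/2}$. Hence
$$|\nabla F_t(z)|\ge1/\Lambda\qquad(z\in\mathbb C^\nu,\ |z|=1). \tag{3}$$
For large $c$, the number $\Lambda$ also bounds the gradient of $F_t$ and the Euclidean operator norm of its Hessian on $|z|\le2$.

By (3), $X_t$ is smooth. For a reduced $z^\alpha\in\mathcal H_k$ put $\omega_\alpha=\operatorname{Res}[z^\alpha]_k$. Applying $E_k^{-1}$ and then (H1) rewrites any $[A]_k$ with $k\le\nu$, modulo exact forms, as a combination of reduced terms and a term of pole order $k-1$. Repeating this shows that the $r$ classes $\omega_\alpha$ span $H$. By (H1) applied to $G$, they form a basis.

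We have $\frac d{dt}[z^\alpha]_k=-[Fz^\alpha]_{k+1}$. Reducing the right side gives $\nabla_t\omega=C(t)\omega$. Each $E_k$ is inverted at most once, so $\widehat C=\Delta C$ is polynomial in $t$ and in the coefficients of $F$. Determinants have division-free programs of polynomial size and formal degree. Thus the coefficients of $\Delta$ and $\widehat C$, as polynomials in $t$, are computed by $K^{O(1)}$-programs.

### A.3 Proof of Lemma 1

**Step 1: Upper bounds on the basis.** We show that $\|\omega_\alpha\|_H\le\Lambda^{4\nu}$ for $t\notin\Sigma$.

For $|z|=1$, $F_t(z)=0$ and $0<\eta\le1/\Lambda$, put
$$\Psi_\eta(z,\vartheta)=z+\eta e^{\mathrm i\vartheta}\,\overline{\nabla F_t(z)} .$$
Taylor's formula gives
$$\big|F_t(\Psi_\eta)-\eta e^{\mathrm i\vartheta}|\nabla F_t|^2\big|\le\tfrac12\Lambda\eta^2|\nabla F_t|^2\le\tfrac12\eta|\nabla F_t|^2 .$$
So $F_t(\Psi_\eta)\ne0$. For $\Psi=\Psi_{1/\Lambda}$, (3) gives $|F_t(\Psi)|\ge\frac12\Lambda^{-3}$.

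If $|\lambda|=1$, then $\Psi_\eta(\lambda z,\vartheta+D\arg\lambda)=\lambda\Psi_\eta(z,\vartheta)$. The $\Psi_\eta$ therefore define homotopic maps from a circle bundle over $X_t$ into the complement of $X_t$. For small $\eta$ they parametrize the boundary of a tubular neighbourhood. Hence $\pm\omega_\alpha$ is represented by the fibre integral of $(2\pi\mathrm i)^{-1}\Psi^*[z^\alpha]_k$.

Normalize the metric so that the Hopf map is a Riemannian submersion. Unit tangent vectors of $X_t$ lift to unit vectors, whose images under $d\Psi$ have length at most $2$. Also $|\Psi|\le2$ and $|\partial_\vartheta\Psi|\le1$. Since $\Omega$ is a determinant, each component of the representative in an orthonormal frame is at most
$$\nu!\,2^{\nu D+\nu}(2\Lambda^3)^\nu .$$
There are at most $4^\nu$ components, and $X_t$ has volume $D\pi^{\nu-2}/(\nu-2)!$. The claim follows from (H3), for large $c$.

**Step 2: Lower bounds on the basis.** Let $\Gamma(t)$ be the Gram matrix of the $\omega_\alpha$ in the Hodge metric, and put $W(t)=\det\big(Q(\omega_\alpha,\omega_\beta)\big)$. By (H3), the matrix of $Q$ in an orthonormal basis is unitary. Hence
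$$\det\Gamma(t)=|W(t)| .$$
The pairing is flat and the $\omega_\alpha$ form a holomorphic frame. So $W$ is single-valued, holomorphic and nonzero on $\mathbb C\setminus\Sigma$.

Put $g=\Delta^{8\nu r}W$. Step 1 and Hadamard's inequality give $|g(t)|\le(2+|t|)^{8\nu rK^c}$. The singularities of $g$ are therefore removable. By Liouville's theorem, $g$ is a polynomial of degree $K^{O(1)}$, and all its zeros lie in $\Sigma$.

At $t=0$, (H2) shows that the pairing matrix is block anti-triangular. Its anti-diagonal blocks are signed permutation matrices times $(2\pi\mathrm i)^{\nu-2}D$. Thus $|g(0)|\ge1$.

Now suppose that
$$|1-t/\xi|\ge\kappa\qquad\text{for all }\xi\in\Sigma. \tag{4}$$
Factoring the two polynomials gives $|\Delta(t)|\ge\kappa^{K^2}$ and $|g(t)|\ge\kappa^{\deg g}$. The first inequality and Step 1 bound the trace of $\Gamma$ by $(2+|t|)^{K^{O(1)}}$. The second gives $\det\Gamma\ge(2+|t|)^{-K^{O(1)}}$. Since $r\le K$, every eigenvalue of $\Gamma(t)$ lies in
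$$\big[(2+|t|)^{-K^{O(1)}},\ (2+|t|)^{K^{O(1)}}\big]. \tag{5}$$

**Step 3: Transport.** Put $\rho=\kappa(1+|t_0|)$. For $\xi\in\Sigma$ let $\mu=\max(|t_0|,|\xi|)$. The ray is good, so
$$|t_0-\xi|\ge\mu\sin\frac1{4J}\ge\frac{\mu}{8J}.$$
By (2), $\rho\le2D\kappa\mu=\mu/(16J)$. Thus $|t-t_0|\le\rho$ implies
$$|t-\xi|\ge\frac{\mu}{16J}\ge\max(\rho,\kappa|\xi|).$$
So (1) and (4) hold throughout this disc. By (1), the norm of a flat section at any point of the disc is at most $e^{3r^2}$ times its norm at $t_0$.

The solutions of $u'=Cu$ are exactly the vectors $u_\alpha=Q(\omega_\alpha,v)$ with $v$ flat. By (H3), the ratio $\sum_\alpha|u_\alpha|^2/\|v\|_H^2$ lies between the extreme eigenvalues of $\Gamma$. Applying (5) at $t_0$ and at $t$ proves the lemma. ∎

### A.4 Proof of Theorem 1

The arguments of the $\zeta_j$ differ by at least $1/(2J)$, so the sectors are disjoint. By (2), at least $K^2+1$ of the $2K^2+1$ indices are good. It suffices to make $a_j/b_j$ accurate whenever $j$ is good.

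**Step 1: The endpoints.** For a reduced $z^\alpha\in\mathcal H_k$ put
$$u_\alpha(t)=(k-1)!\,\mathbb E_z\big[z^\alpha F_t(z)^{-k}\big].$$
On each ray, $F_t$ has positive real part on the real sphere. The sphere thus maps into the complement of $X_t$, and $\Omega$ restricts to its area form. Exact forms integrate to zero, so $u'=Cu$ along good rays.

Polar coordinates give
$$u_\alpha(0)=\frac D{\operatorname{area}(S^{\nu-1})}\prod_i\int_{\mathbb R}x^{\alpha_i}e^{-x^D/D}\,dx .$$
A factor vanishes if $\alpha_i$ is odd. Otherwise it is $2D^{b-1}$ times the value of Euler's gamma function at $b=(\alpha_i+1)/D$. So $u(0)$ has size $2^{K^{O(1)}}$ and can be approximated within $2^{-M}$ in time $(KM)^{O(1)}$.

Put $t_l=\zeta_j\big((1+\kappa/4)^l-1\big)$. Let $L=O(q/\kappa)$ be least with $|t_L|\ge2^{3q+1}$. Writing $A=\sum A_\alpha z^\alpha$, we have
$$t_L\sum_\alpha A_\alpha u_\alpha(t_L)=\mathbb E_z\frac A{F+G/t_L}. \tag{6}$$
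On the sphere, $|A|\le1$, $0\le G\le1$ and $|F+G/t_L|\ge F\ge2^{-q}$. Hence (6) is within $2^{2q}/|t_L|\le2^{-q-1}$ of $\mathbb E_z[A/F]$.

**Step 2: Continuation.** Let $T_l$ be the transition matrix from $t_l$ to $t_{l+1}$. We have $|t_{l+1}-t_l|\le\frac12\kappa(1+|t_l|)$. Choose $B=qK^{O(1)}$ so that $2^B$ exceeds $\|u(0)\|$ and the bound of Lemma 1 at every $t_l$. By Cauchy's estimate, the Taylor approximation $\widetilde T_l$ of order $M$ satisfies
$$\|\widetilde T_l-T_l\|\le2^{B-M}.$$

In $u(t_L)=T_{L-1}\cdots T_0u(0)$, replace each $T_l$ by $\widetilde T_l$, and $u(0)$ by a rational vector within $2^{-M}$. By telescoping, this changes (6) by at most
$$|t_L|\,(L+1)\,2^{(B+1)(L+1)-M}.$$
This is at most $2^{-q-1}$ for some $M=O(BL)$ that does not depend on $A$ or $F$.

**Step 3: The programs.** Define $\widehat C_0=I$ and
$$\widehat C_{i+1}=\Delta\widehat C_i'-i\Delta'\widehat C_i+\widehat C_i\widehat C .$$
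Every solution satisfies $u^{(i)}=\Delta^{-i}\widehat C_iu$. Therefore
$$\widetilde T_l=\sum_{i=0}^M\frac{\widehat C_i(t_l)}{\Delta(t_l)^i}\,\frac{(t_{l+1}-t_l)^i}{i!}.$$
Formal degrees grow additively in this recursion and in the product over $l$.

The approximation of (6) is thus a quotient $Y/Z$ with $Z=\prod_{l<L}\Delta(t_l)^M$. The real and imaginary parts of $Y$ and $Z$ are computed by $(Kq)^{O(1)}$-programs, and $Z\ne0$ when $j$ is good. Take $a_j=\operatorname{Re}(Y\overline Z)$ and $b_j=|Z|^2$. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 2

It suffices to obtain error $8\cdot2^{-q}$.

**Step 1: Small values are rare.** On the cube $[0,1/m]^m\subseteq\mathcal T$, Markov's inequality shows that a partial derivative multiplies the supremum norm by at most $2md^2$. Since $P$ is normalized, $\sup_{\mathcal T}|P|\ge(2md^2)^{-d}$.

The Brudnyi–Ganzburg inequality [21] states that, for $E\subseteq\mathcal T$ of positive measure,
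$$\sup_{\mathcal T}|P|\le\big(4m\operatorname{vol}\mathcal T/\operatorname{vol}E\big)^d\sup_E|P| .$$
Hence $\mathbb P(|P|<\delta)\le2^{-q}$ for $\delta=(2^{-q}/(8m^2d^2))^d$. Also $|P|\le(d+1)^m$ on $\mathcal T$.

**Step 2: A rational approximation of the sign.** We use sinc quadrature [19]. Put $h=\log(1+1/q)$ and $\beta_i=(1+1/q)^i$. For real $a\ne0$,
$$\frac{2\beta_ia}{a^2+\beta_i^2}=\operatorname{sgn}(a)\operatorname{sech}(ih-\log|a|).$$
Poisson summation gives, for every real $v$,
$$\Big|\frac h\pi\sum_{i\in\mathbb Z}\operatorname{sech}(ih-v)-1\Big|\le2\sum_{j\ge1}\operatorname{sech}(\pi^2j/h)\le2^{-q}.$$
The terms with $|i|>I$ contribute at most $2e^{|v|-Ih}$. So for some $I=(qdm)^{O(1)}$, the function
$$\chi(a)=\frac h\pi\sum_{|i|\le I}\frac{2\beta_ia}{a^2+\beta_i^2}$$
is within $2\cdot2^{-q}$ of $\operatorname{sgn}a$ when $\delta\le|a|\le(d+1)^m$. All its terms have the same sign, so $|\chi|\le2$ on $\mathbb R$. With Step 1,
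$$|\mathbb E\chi(P)-\mathbb E\operatorname{sgn}P|\le5\cdot2^{-q}.$$

**Step 3: Passing to the sphere.** Let $\nu=2m+2$. If $z$ is uniform on the sphere, then $(z_{2j-1}^2+z_{2j}^2)_{j\le m}$ is uniform on $\mathcal T$. Substitute this into $P$ and homogenize with powers of $|z|^2$, obtaining a form $\widehat P$ of degree $2d$. Then
$$\mathbb E\frac{2\beta_iP}{P^2+\beta_i^2}=\mathbb E_z\frac{A_i}{F_i},\qquad A_i=2\beta_i\widehat P\,|z|^{2d},\qquad F_i=\big(\widehat P^2+\beta_i^2|z|^{4d}\big)|z|^\nu .$$
Here $D=4d+\nu$, so $K=(d+m)^{O(m)}$.

Divide both forms by $2^b$, with $b=(qdm)^{O(1)}$ chosen so that their norms are at most $1$ for every normalized $P$. Then $F_i\ge2^{-b}\beta_i^2$ on the sphere. The coefficients of both forms are explicit polynomials of degree at most two in those of $P$.

Theorem 1 approximates each of the $2I+1$ expectations within $2^{-q}/(2I+1)$. Choose a rational $w$ equally close to $h/\pi$. These approximations add an error of at most $3\cdot2^{-q}$. ∎

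### B.2 Two Reductions

**Changing the distribution.** Take $g_j$ and $[a_j,b_j]$ from Assumption 1, with error $2^{-q}$. Replacing $g_j$ by its positive part does not increase this error. The product of the resulting functions is within $(1+2^{-q})^m-1$ of the joint density in $L^1$.

Choose positive integers $H_j\ge\max_{[a_j,b_j]}g_j$ of polynomial bit length, and put $Z=\prod_jH_j(b_j-a_j)$. For suitable $q=p+O(\log(m+1))$, the value $V_\varphi(x)$ is within $2^{-p-1}$ of
$$Z\cdot\mathbb P\Big(\varphi(x,y)\wedge\bigwedge_jH_jw_j<g_j(y_j)\Big),$$
where now $y_j$ is uniform on $[a_j,b_j]$ and $w_j$ on $[0,1]$. After rescaling, this is a problem with $2m$ variables uniform on $[0,1]$. Its degrees, coefficient sizes and required number of bits of precision are $(\ell p)^{O(1)}$.

A uniform cube is in turn replaced by the simplex, using
$$\mathbb P_{y\in[0,1]^m}\big(\varphi(x,y)\big)=\frac{m^m}{m!}\,\mathbb P_{y\in\mathcal T}\Big(\varphi(x,my)\wedge\bigwedge_jmy_j\le1\Big).$$
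This costs $m$ more inequalities and $2m$ more bits of precision.

**Linearizing the formula.** We use the linear algebra of sign determination [20]. Let $\mathcal S\subseteq\{-1,0,1\}^s$ be a given nonempty set of sign vectors of the polynomials $P_1,\dots,P_s$ of $\varphi$. Let $\mathcal S_j$ be its projection to the first $j$ coordinates.

Suppose the monomials $\sigma^\gamma$, $\gamma\in\mathcal E_j$, form a basis of the functions on $\mathcal S_j$. Then those indexed by $\mathcal E_j\times\{0,1,2\}$ span the functions on $\mathcal S_{j+1}$, and Gaussian elimination selects a basis.

After $s$ steps, expand the truth value of $\varphi$ in the final basis $\mathcal E$. At every point whose sign vector lies in $\mathcal S$,
$$\mathbf 1_\varphi=\sum_{\gamma\in\mathcal E}c_\gamma\operatorname{sgn}P^\gamma,\qquad P^\gamma=\prod_iP_i^{\gamma_i}. \tag{7}$$
Here $|\mathcal E|=|\mathcal S|$ and $\deg P^\gamma\le2sd$. By Cramer's rule, the $c_\gamma$ are rationals of bit length $|\mathcal S|^{O(1)}$. The computation of $\mathcal E$ and the $c_\gamma$ is polynomial in $|\mathcal S|$ and the length of $\varphi$. To obtain error $2^{-p}$ in the expectation of (7), it suffices to compute each expected sign to $p+|\mathcal S|^{O(1)}$ bits.

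### B.3 Proof of Theorem 2

Pass from the cube to $\mathcal T$. By (R1), compute the set $\mathcal S$ of all sign vectors realized on $\mathbb R^N$. It has $(2sdN)^{O(N)}$ elements, and (7) holds for all $(x,y)$.

For each $\gamma$, write $P^\gamma(x,y)=\sum_\alpha h_\alpha(x)y^\alpha$. The signs of the polynomials $h_\alpha$ and $h_\alpha^2-h_\beta^2$ determine whether $P^\gamma(x,\cdot)$ vanishes identically. If it does, its expected sign is zero. Otherwise they determine the first $\alpha$ maximizing $|h_\alpha(x)|$. Then $P^\gamma/h_\alpha$ is normalized and
$$\mathbb E\operatorname{sgn}P^\gamma=\operatorname{sgn}(h_\alpha)\,\mathbb E\operatorname{sgn}(P^\gamma/h_\alpha).$$

For every $\gamma$ and every $\alpha$ with $h_\alpha\not\equiv0$, substitute the quotients $h_\beta/h_\alpha$ into the programs of Lemma 2. To bound the result, put all inputs and constants over a common denominator $ch_\alpha$, with $c$ an integer. Let $H$ bound the norms of this denominator and of the numerators. By induction, if the $i$-th instruction has formal degree $f$, its value has denominator $(ch_\alpha)^f$ and a numerator of norm at most $(2^iH)^f$. The degree of the numerator is at most $f\max_\beta\deg h_\beta$.

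Each $a_{ij}/b_{ij}$ thus becomes a quotient $\widetilde a_{ij}/\widetilde b_{ij}$ of integer polynomials in $x$. Add the tests
$$\widetilde a_{ij},\qquad\widetilde b_{ij},\qquad\widetilde a_{ij}\widetilde b_{ij'}-\widetilde a_{ij'}\widetilde b_{ij}.$$
Their signs determine which denominators vanish and which entry is selected by each median.

The number of tests and their degrees are at most $S_0=(2sdN)^{O(N)}p^{O(1)}$. Their coefficients have at most $\ell^{O(1)}S_0$ bits. Enumerate their realized sign vectors by (R1). On each, the approximation to the expectation of (7) is a fixed linear combination of at most $S_0$ quotients with nonvanishing denominators. Combining these gives $R$, of degree $S_0^{O(1)}$, in total time $\ell^{O(1)}S_0^{O(n+1)}$.

The statement for general densities follows from B.2. ∎

### B.4 Proof of Theorem 3

Consider a Blum–Shub–Smale machine that receives $x$, the text of the constraint and $p$. It evaluates the coefficients of the polynomials $P_i(x,\cdot)$ and changes the distribution as in B.2. This leaves $(\ell p)^{O(1)}$ real polynomials of degree $(\ell p)^{O(1)}$ in $2m$ variables.

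The machine applies (R1) to these polynomials alone, obtaining $(\ell p)^{O(m)}$ sign vectors, and computes (7) for this set. It normalizes each nonzero $P^\gamma$, builds and evaluates the programs of Lemma 2, takes the medians and forms the sum.

The output $R(x)$ is within $2^{-p}$ of $V_\varphi(x)$. The number of steps is $(\ell p)^{O(m)}$ for every real $x$, since no bound above depends on the values of the coefficients. Apply (R3) and fix the discrete inputs. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 5

Rescale all random variables to $[0,1]$. For $0<\rho\le1$, form a first-order formula $\Phi^\square(\rho)$ by replacing each randomized block with:

> there is a closed axis-parallel cube of side $\rho$ in the unit cube such that, for all $v_i$ in it, …

Let $\Phi_i^\square(h,\rho)$ be the part following the first $i$ blocks. These formulas remain true when $\rho$ decreases. Induction on the blocks shows that $\Phi^\square(\rho)$ implies $V_\Phi\ge\rho^N$.

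Conversely, we claim that for every $i$ and $\varepsilon>0$ there is $\rho>0$ such that
$$V_i(h)\ge\varepsilon\ \Longrightarrow\ \Phi_i^\square(h,\rho)\qquad\text{for all }h.$$
This is clear for $i=k$. It passes through a universal block unchanged, and through an existential block by using $\varepsilon/2$.

Suppose block $i+1$ is randomized, of dimension $m$. Let $\rho'$ work for $V_{i+1}$ and $\varepsilon/2$. If $V_i(h)\ge\varepsilon$, then $V_{i+1}(h,v)\ge\varepsilon/2$ on a set of volume at least $\varepsilon/2$. So the set
$$Z_h=\{v\in[0,1]^m:\Phi_{i+1}^\square(h,v,\rho')\}$$
has volume at least $\varepsilon/2$. By quantifier elimination, its boundary lies in the zero set of a nonzero polynomial whose degree is bounded independently of $h$.

Within the unit cube, the $\eta$-neighbourhood of such a zero set has volume at most $c\eta$, where $c$ depends only on $m$ and the degree [23]. If $c\eta<\varepsilon/2$, then $Z_h$ contains an open ball of radius $\eta$. It therefore contains a cube whose side does not depend on $h$, which proves the claim.

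Thus $V_\Phi>0$ if and only if $\Phi^\square(\rho)$ holds for all sufficiently small $\rho>0$. The formula $\Phi^\square$ has at most $2k$ blocks and $2N+1$ variables. Eliminate its quantifiers by (R2). By Cauchy's root bound, the resulting nonzero polynomials have no root in $(0,2^{-b}]$, for a computable $b=\ell^{N^{O(k)}}$.

Evaluating at $\rho=2^{-b}$ now decides whether $V_\Phi>0$. If it is, then $V_\Phi\ge2^{-bN}$. Apply Theorem 4 with precision $p+bN+1$ and bisect on $u$. This gives the required relative error in time $(\ell p)^{N^{O(k)}}$.

Finally, $1-V_\Phi$ is the value of the formula obtained by negating $\varphi$ and exchanging existential and universal blocks. Apply the same argument to that formula. ∎

### C.2 Proof of Proposition 1

Let $T_d$ be the Chebyshev polynomial of degree $d$. Put $\delta=d^{-2m}$ and $y_0=x$. Take $y_1,\dots,y_m$ uniform on $[-1,1]$, and let
$$\varphi:\quad y_m\ge0\ \wedge\ \bigwedge_{i=1}^m|y_i-T_d(y_{i-1})|\le\delta .$$
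For $x\in[-1,1]$, the conjunction over $i$ holds with probability at least $\eta=(\delta/2)^m$. Since $T_d$ is $d^2$-Lipschitz on $[-1,1]$, it implies $|y_m-T_{d^m}(x)|<1$.

At the $d^m+1$ extremal points of $T_{d^m}$, the values of $V_\varphi$ are therefore alternately zero and at least $\eta$. Choose $p=O(m^2\log d)$ with $2^{-p}<\eta/2$. If $\psi$ describes a $2^{-p}$-approximation, then $\psi(x,\eta/2)$ changes truth value between each pair of consecutive extremal points.

The same alternation holds on small neighbourhoods of these points in $[-1,1]$, because the error bound $\delta\sum_{i<m}d^{2i}$ is strictly below $1$. Hence each of the $d^m$ open intervals between them contains a root of a nonzero polynomial occurring in $\psi(x,\eta/2)$. The degrees sum to at least $d^m$. ∎
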